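# Robustness Implies Privacy in Oblivious Adversarial Bandits, with a Tight Quadratic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when pure differential privacy has only an additive price in adversarial bandit learning. We allow any set of $N$ actions and any convex class of bounded cost functions that contains zero and is closed under adding constants. The adversary is oblivious, the feedback is one noisy bit, and regret is measured on the worst prefix of the game.

If a problem admits regret $A\sqrt T+BC$ when $C$ feedback bits may be corrupted, for every $C\ge1$, then it admits an $\epsilon$-differentially private algorithm with regret $\tilde O(A\sqrt{T\log N}+B^2\log N/\epsilon)$. Conversely, private regret $A\sqrt T+B/\epsilon$ for every $\epsilon\le1$ gives regret $O(A\sqrt T+BC)$ under corruption.

The reduction squares the regret per corruption, and this is unavoidable: some problems have regret $\tilde O(B/\epsilon)$ under $1/\epsilon$ corruptions but private regret $\Omega(B^2/\epsilon)$. The results are information-theoretic, and the private algorithm is not efficient.

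## 1 Introduction

This paper asks which bandit problems can be solved privately without multiplying the leading term of the regret by a power of $1/\epsilon$.

Smith and Thakurta [ST13] gave the first differentially private bandit algorithms. Their regret bounds carry a factor $1/\epsilon$, and they asked, for online convex optimization, whether it can be moved into a lower-order term. We study this question for general classes of costs under bandit feedback. The answer depends on a nonprivate property of the class: whether corrupted feedback has an additive price.

**Adversarial Bandits:** We work with the following problems.

**Definition 1.** A *bandit problem* consists of a set $\mathcal A$ of $N\ge2$ actions and a closed convex class $\mathcal F\subseteq[-1,1]^{\mathcal A}$ containing $0$. We require $f+c\in\mathcal F$ whenever $f\in\mathcal F$, $c$ is a constant, and $f+c\in[-1,1]^{\mathcal A}$.

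Unrestricted costs, affine costs, and convex or Lipschitz costs on a finite net all qualify.

An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F$. Individual $t$ holds an independent random vector $y_t\in\{\pm1\}^{\mathcal A}$ with mean $f_t$. In round $t$ the learner plays $a_t$ and sees $y_t(a_t)$. A learner who sees $f_t(a_t)$ itself can round it to such a bit. Regret is

$$\mathrm{Regret}(T)=\max_{0\le n\le T}\ \max_{b\in\mathcal A}\ \sum_{t\le n}\big(f_t(a_t)-f_t(b)\big).\tag{1}$$

The notation $\tilde O$ hides powers of $\log T$ only.

**Privacy, Robustness, and Challenges in the Bandit Setting:** We compare two minimax quantities.

**Definition 2.** An algorithm is *$\epsilon$-differentially private* [DMNS06] if replacing one $y_t$ changes the probability of each action sequence by a factor of at most $e^\epsilon$. Let $\mathrm{Priv}(T,\epsilon)$ be the minimax expected regret of such algorithms. Let $\mathrm{Rob}(T,C)$ be the minimax expected regret of arbitrary algorithms when a corruptor may flip at most $C$ feedback bits. The corruptor sees the history, the current action and the current bit.

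An algorithm is described by the probability $\pi(a\mid o)$ of playing the sequence $a$ when given the feedback string $o\in\{\pm1\}^T$. Privacy is equivalent to

$$\pi(a\mid o)\le e^{\epsilon k}\,\pi(a\mid o')\quad\text{whenever $o,o'$ differ in at most $k$ places.}\tag{2}$$

Private algorithms are therefore robust.

In batch statistics, the known converses examine a robust estimator on all data sets near the true one. A bandit learner has no feedback for the actions that those other runs would play. It must also publish $T$ outputs. Finally, hiding an individual in an average delays the learner's response, and an adversary can exploit the delay.

**Previous Approaches:** With full information, Agarwal and Singh [AS17] obtained an additive price for linear costs. Asi et al. [AFK+26] recently obtained regret $(\sqrt T+1/\epsilon)\,\mathrm{polylog}(N,T)$ for $N$ experts.

For $N$-armed bandits, [AS17] gave regret about $\sqrt{NT}/\epsilon$. Asi, Raman and Talwar [ART25] improved this to $O(\sqrt{NT/\epsilon})$ through a general conversion based on batching. The adversarial bound of [CZWT26] has the same form. We know of no earlier general conversion for adversarial bandits with an additive price.

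The connection between privacy and robustness goes back to Dwork and Lei [DL09]. Black-box reductions for batch estimation appear in [HKMN23, AUZ23]. Di and Gu [DG26] study corruption in adversarial linear bandits. Decision-estimation coefficients give general bounds for adversarial decision making [FRSS22], and for local privacy and Huber contamination [CR25].

**Our Results:** The main theorem applies to every problem in Definition 1.

**Theorem 3.** *Let $T\ge2$, $C\ge1$, $\epsilon\in(0,1]$, and $R=\mathrm{Rob}(T,C)+\sqrt T+C$. Then*

$$e^{-\epsilon C}\,\mathrm{Rob}(T,C)\ \le\ \mathrm{Priv}(T,\epsilon)\ \le\ \tilde O\!\left(R\sqrt{\log N}+\Big(\frac RC\Big)^2\frac{\log N}{\epsilon}\right).$$

Taking $C=\max\{1,A\sqrt T/B\}$ on the right and $C=1/\epsilon$ on the left gives the characterization.

**Corollary 4.** *Fix $T$ and $A,B\ge1$.*

1. *If $\mathrm{Rob}(T,C)\le A\sqrt T+BC$ for all $C\ge1$, then $\mathrm{Priv}(T,\epsilon)\le\tilde O(A\sqrt{T\log N}+B^2\log N/\epsilon)$ for all $\epsilon\le1$.*
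2. *If $\mathrm{Priv}(T,\epsilon)\le A\sqrt T+B/\epsilon$ for all $\epsilon\le1$, then $\mathrm{Rob}(T,C)\le e(A\sqrt T+BC)$ for all $C\ge1$.*

Section 3 shows that the exponent $2$ in Theorem 3 is optimal. It also shows that small nonprivate regret alone does not give an additive price.

| Nonprivate hypothesis | Private regret | Source |
|---|---|---|
| Regret $A\sqrt T$ at every horizon, under Laplace noise | $O(A\sqrt{T/\epsilon}+1/\epsilon)$ | [ART25] |
| Regret $A\sqrt T+BC$ under $C$ corruptions | $\tilde O(A\sqrt{T\log N}+B^2\log N/\epsilon)$ | Corollary 4 |

Table 1: General conversions to private bandit algorithms against oblivious adversaries.

The hidden powers of $\log T$ are large, and we have not optimized them. Complete proofs are in the appendices.

## 2 Private Bandit Learning: From Robustness to Privacy

For a distribution $p$ on $\mathcal A$, write $f(p)=\mathbb E_{a\sim p}f(a)$, $\langle g,f\rangle_p=\mathbb E_{a\sim p}[g(a)f(a)]$ and $\|g\|_p^2=\langle g,g\rangle_p$.

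### 2.1 Auditing Forecasts: Non-private Algorithm

We never show real feedback to the robust algorithm. We run it on *forecasts* of the costs, so that forecast errors play the role of corruptions. Small errors are hidden by the feedback noise, while large errors require flips. The Huber function captures both effects:

$$h(x)=\max_{|g|\le1/C}\big(gx-g^2/2\big).$$

It equals $x^2/2$ for $|x|\le1/C$ and is at least $|x|/(2C)$ elsewhere. By Cauchy–Schwarz, nonnegative weights $w_i$ of total at most $T$ satisfy

$$\sum_i w_i|x_i|\le\sqrt{2TH}+2CH,\qquad H=\sum_i w_ih(x_i).\tag{3}$$

Let $\mathcal F'=\mathcal F\cap[-\frac12,\frac12]^{\mathcal A}$ and $c_0=10^{-5}$.

**Definition 5.** An *auditor with error $Q$* receives forecasts $\bar f_1,\bar f_2,\ldots\in\mathcal F'$. It returns distributions $p_t$ that are continuous functions of $\bar f_1,\dots,\bar f_t$. For all $n\le T$, $f_1,\dots,f_n\in\mathcal F'$ and $b\in\mathcal A$, it guarantees

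$$\sum_{t\le n}\mathbb E_{a\sim p_t}h\big(f_t(a)-\bar f_t(a)\big)\le c_0\quad\Longrightarrow\quad\sum_{t\le n}\big(f_t(p_t)-f_t(b)\big)\le Q.\tag{4}$$

This is a sequential relative of the constrained decision-estimation coefficient [FGH23].

**Lemma 6.** *With $R$ as in Theorem 3, there is an auditor with error $O(R\log^3T)$.*

The proof is in Appendix A.

### 2.2 Forecast and Audit: Private Algorithm

Let $\ell=\lceil c\log T\rceil$ for a large absolute constant $c$, and let $\Gamma=\ell^{25}/\epsilon$. A quantity is *negligible* if it is at most $T^{O(1)}e^{-\Omega(\ell)}$, with constants independent of $c$. We assume that $T$ is large and $\epsilon\ge1/T$, since the upper bound is otherwise trivial.

The algorithm accesses data only through the following protocol. It plays close to a given distribution $p$ and stops before the cumulative costs spread too far. Each early stop is compensated, in expectation, by a gain over $p$.

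**Lemma 7 (Epoch protocol).** *Let $1\le L\le\min\{T,\epsilon^{-2}\}$ be an integer. There is a protocol $\mathrm{Epoch}(p,L)$ that plays $\tau\in\{1,\dots,L\}$ rounds. It outputs $\tau$, a bit $Z$, and a vector $Y\in\mathbb R^{\mathcal A}$ from a finite set, with $\|Y\|_1\le\Gamma$. If $\tau<L$ then $Z=1$. Its actions and outputs are jointly $\epsilon$-differentially private.*

*Fix the costs and put $D_t(a)=\sum_{u\le t}(f_u(a)-f_u(p))$. The law of $\tau$ is continuous in $p$. Up to negligible errors in probabilities and expectations:*

1. *$\mathbb E_{a\sim p}|D_t(a)|\le\Gamma$ for all $t\le\tau$.*
2. *For every $g$ with $\|g\|_\infty\le1$, the variables $g\cdot Y$ and $\langle g,D_\tau\rangle_p$ have the same mean. Both have second moment at most $\Gamma^2(\|g\|_p^2+\|g\|_\infty^2\,\mathbb EZ)$.*
3. *Let $\tilde p_u$ be the conditional law of action $u$ given the past, and let $X_t=\sum_{u\le t}(f_u(\tilde p_u)-f_u(p))$. Then $X_t\le\Gamma$ for all $t\le\tau$. Moreover, $X_\tau\le X$ for a variable $X$ with $|X|\le\Gamma$ and $\mathbb EX\le-\mathbb EZ/\epsilon$.*

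The construction is in Appendix B. As in [ST13], all decisions are made from tree-based private sums [DNPR10, CSS10]. Paying for later work with gains over a baseline, and using random thresholds with exponentially growing probabilities, are ideas present in [AFK+26]. Our stakes resemble coin betting [OP16], and $Y$ is a multilevel Monte Carlo estimator [Gil08].

Following [BDKP15], we first treat a known prior on cost sequences and then apply the minimax theorem. Fix an auditor with error $Q\ge\sqrt T+C$. For a large absolute constant $c_1$, set

$$\begin{gathered}\ell'=\ell+\log N,\qquad s=c_1\Big(\epsilon\Gamma\sqrt{\ell'}+\frac{\epsilon\Gamma^2\ell' Q}{C^2}\Big),\qquad J=\lceil8\epsilon sQ\rceil,\\ L=\min\{\lfloor\epsilon^{-2}\rfloor,\lfloor T/J\rfloor\},\qquad J_0=\lfloor T/L\rfloor.\end{gathered}\tag{5}$$

We assume $J\le T$. Otherwise any fixed action has regret $O(sQ)$.

---

**Algorithm 1** Private Forecast and Audit

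**Input:** An auditor, a finitely supported prior on $\mathcal F^T$, and $\epsilon$. Costs after round $T$ are taken to be zero.

1. Start a *block* with a new copy of the auditor.
2. For $\bar f\in\mathcal F$, let $p(\bar f)$ be the average of the next $L$ distributions that the auditor would return if its next $L$ forecasts were all $\bar f/s$.
3. Choose $\bar f\in\mathcal F$ such that $L\bar f=\mathbb E[\sum_t f_t]$. The sum runs over the rounds that $\mathrm{Epoch}(p(\bar f),L)$ would play next. The expectation is conditional on the outputs $(\tau,Z,Y)$ of all earlier epochs.
4. Give the auditor these $L$ forecasts and run $\mathrm{Epoch}(p(\bar f),L)$.
5. If the block now has $J_0$ epochs, or $J$ epochs with $Z=1$, go to Step 1. Otherwise go to Step 2.

---

The map $\bar f\mapsto\mathbb E[\sum_tf_t]/L$ is continuous. It sends $\mathcal F$ into itself because $\mathcal F$ is convex and contains $0$. Step 3 is therefore possible by Brouwer's theorem, much as in deterministic calibration [KF04]. On histories of prior probability zero, use $\bar f=0$.

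#### 2.2.1 Privacy and Utility Guarantees for Algorithm 1

**Theorem 8 (Privacy guarantee).** *For every prior, Algorithm 1 satisfies $\epsilon$-differential privacy on all inputs.*

**Theorem 9 (Regret guarantee).** *If the costs are drawn from the prior, Algorithm 1 has expected regret*

$$\tilde O(sQ)=\tilde O\big(Q\sqrt{\log N}+(Q/C)^2\log N/\epsilon\big).$$

The forecasts need not be accurate. By convex duality, it suffices that their errors cancel against $O(N\log T)$ linear tests, and martingale concentration provides this. Each block then costs $O(sQ)$. The gains in Lemma 7 pay for all but three blocks. Appendix C gives the proofs.

*Proof of Theorem 3.* For the left inequality, fix the vectors $y_t$ and the corruptor's coins. By (2), corruption multiplies the probability of each action sequence by at most $e^{\epsilon C}$. Since (1) is nonnegative, the same holds for expected regret.

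For the right inequality, the algorithms $\pi$ satisfying (2) form a compact convex polytope, and expected regret is linear in $\pi$. By the minimax theorem, it suffices to give a private algorithm for each finitely supported prior. Lemma 6 and Theorems 8 and 9 do so. $\square$

## 3 Private Bandit Learning: Lower Bounds

The first result shows that $(R/C)^2$ in Theorem 3 cannot be replaced by a smaller power.

**Theorem 10 (The square is necessary).** *For every sufficiently large even integer $B$, there is a bandit problem with $N,T,1/\epsilon\le B^{O(1)}$ and $\sqrt T\le1/\epsilon$ such that*

$$\mathrm{Rob}(T,1/\epsilon)=O(B\log^3B/\epsilon),\qquad\mathrm{Priv}(T,\epsilon)=\Omega(B^2/\epsilon).$$

The second shows that a conversion assuming only small nonprivate regret must lose the factor $1/\sqrt\epsilon$ of [ART25], up to a logarithm.

**Theorem 11 (A multiplicative price).** *Whenever $T^{-1/2}\le\epsilon\le1/8$, there is a bandit problem with $N\le T^2$, nonprivate regret $O(\sqrt T\log T)$, and $\mathrm{Priv}(T,\epsilon)=\Omega(\sqrt{T/\epsilon})$.*

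Both are proved in Appendix D.

## 4 Open Questions

Our reduction uses fixed points and minimax duality. Can an efficient robust algorithm be turned into an efficient private one?

The leading term loses a factor $\sqrt{\log N}$. Is this necessary?

Finally, closure under constants lets us ignore changes common to all actions, from which no gain can be made. Does Theorem 3 hold without that assumption?

## A Construction of the Auditor (Lemma 6)

Take an algorithm with expected regret at most $R$ under $C$ flips. Put $m=\lceil\log_2T\rceil$, $R_1=10(m+1)R$, $R_2=60mR_1$, and $e_t=\bar f_t-\min\bar f_t$.

Simulate stages $i=0,\dots,m$, each with a new copy of the algorithm. In round $t$ of stage $i$, the copy proposes $a_t$ and receives a random bit of mean $2^{-i}\bar f_t(a_t)$. If $i<m$, the stage then ends with probability $2^{-i}e_t(a_t)/R_2$.

Let $i_t$ be the stage of round $t$. Let $q_t\propto\exp(-T\log N\cdot\bar f_t)$, so that $e_t(q_t)\le1/T$. Averaging over the whole simulation, define

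$$p_t=\mathbb E\big[2^{-i_t}\delta_{a_t}+(1-2^{-i_t})q_t\big].$$

This is continuous in the forecasts. Each stage ends at most once, and $2^{-m}\le1/T$. Hence

$$\sum_te_t(p_t)\le mR_2+2.\tag{6}$$

Assume the hypothesis of (4), and set $x_t=2^{-i_t}(f_t-\bar f_t)(a_t)$. Convexity and $h(0)=0$ give $\mathbb E\sum_th(x_t)\le c_0$. Consider three events through round $n$:

- (a) $\sum_th(x_t)\le10c_0$.
- (b) Every finished stage $i$ has $\sum_t2^{-i}e_t(a_t)\ge6R_1$.
- (c) In every stage $i$, the copy has regret at most $R_1$ on the costs $2^{-i}f_t$.

Event (a) fails with probability at most $1/10$. Event (b) fails with probability at most $6mR_1/R_2=1/10$.

For (c), consider a second process whose clean bits have mean $2^{-i_t}f_t(a_t)$. While $\sum_{u\le t}h(x_u)\le10c_0$, a corruptor acts in rounds with $|x_t|>1/C$. It changes the mean to $2^{-i_t}\bar f_t(a_t)$, which takes a flip with probability $|x_t|/2\le Ch(x_t)$. The expected number of flips is at most $10c_0C$. Capping them at $C$ therefore changes the process with probability at most $10c_0$.

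In the capped process, condition on the history before a stage. That stage is a prefix of a legal corrupted run on fixed costs. By Markov's inequality and a union bound, (c) fails there with probability at most $1/10$.

Stop both the simulation and the uncapped process as soon as the sum in (a) exceeds $10c_0$. Their bit distributions differ only when $|x_t|\le1/C$, and then the KL divergence is at most $\frac43x_t^2\le3h(x_t)$. By the chain rule and Pinsker's inequality, the stopped processes are within total variation distance $\sqrt{15c_0}$.

Thus, in the simulation, (a) holds and (c) fails with probability less than $0.12$. Some outcome satisfies all three events. On it, (3) gives $\sum_t|x_t|\le R$. Summing over stage $i$,

$$\sum_t\big(f_t(b)-\min\bar f_t\big)\ge2^i\Big(\sum_t2^{-i}e_t(a_t)-2R_1\Big).$$

This is at least $2^{i+2}R_1$ for a finished stage and at least $-2^{i+1}R_1$ for an unfinished one. An unfinished stage $i\ge1$ is offset by stage $i-1$. We obtain the deterministic inequality

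$$\sum_{t\le n}\big(f_t(b)-\min\bar f_t\big)\ge-2R_1.$$

Finally, (3) gives $\sum_t(f_t-\bar f_t)(p_t)\le R$. Together with (6), the sum on the right of (4) is at most $mR_2+2+R+2R_1=O(R\log^3T)$. $\square$

## B Algorithm and Guarantees for the Epoch Protocol (Lemma 7)

### B.1 Algorithm

Let $K=\lceil\log_2T\rceil+1\le\ell/100$. Dyadic intervals are the nodes of a binary tree with $2^{K-1}$ leaves. Set

$$\omega=\ell^{-9},\qquad r=\frac{\ell^3}{\omega\epsilon},\qquad V=2\ell^7r,\qquad U=\ell^2V,$$

so that $\Gamma\ge\ell^3U$. For a level $j\in\{0,\dots,K\}$, put $w_j=2^{-j}\omega$ and $(r_j,V_j,U_j)=2^j(r,V,U)$. Write $d_t(a)=f_t(a)-f_t(p)$. We omit $a$ when it is fixed.

**Trackers.** A level-$j$ tracker for $a$ claims each round with probability $2w_j$. With equal probabilities, it then plays $a$ and records $y/w_j$, or plays a new sample from $p$ and records $-y/w_j$. Here $y$ is the feedback. In other rounds it records $0$. Each record has mean $d_t(a)$.

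At the end of each dyadic interval, the tracker releases the sum of its records there, plus Laplace noise of scale $2K/(w_j\epsilon)$. Its estimate $\hat D_t$ is the sum of the releases in the binary decomposition of $[1,t]$.

**Clocks.** A level-$j$ clock is a level-$j$ tracker with threshold $v=U_j(1+\zeta)$, where $\zeta\in[0,1]$ has density proportional to $e^{\ell\zeta}$. It *rings* and switches off at the first time $\rho$ with $|\hat D_\rho|\ge v$.

**Bettors.** A bettor attached to a level-$j$ tracker uses

$$G=\ell^3r_j,\qquad\kappa=\frac1{2\ell^2},\qquad\theta_n=2^{-j}\ell^{-2}(1+\kappa)^{n-\ell^4}.$$

It keeps an integer $k$, initially $0$. Let $n$ be the largest value of $k$ so far minus its current value. The bettor works in phases. A phase ends at the first $t$ with $|\hat D_t-kG|\ge G$, and $k$ then moves one step in that direction. In round $u$ of a phase that began in round $t_0$, it computes

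$$\beta_{t_0,u}=\sum_{I\ni u,\ \min I\ge t_0}\big(\hat D_{u-1}-\hat D_{\min I-1}\big),$$

where $I$ ranges over dyadic intervals. It claims the round with probability $\theta_n(1-\beta_{t_0,u}/(\ell G))$, clipped to $[0,2\theta_n]$. In a claimed round it plays $a$ and discards the feedback. It raises an *alarm* when $n=\ell^4$.

---

**Algorithm 2** $\mathrm{Epoch}(p,L)$

1. At each level $j$, create $2^{j+1}$ *sentinels* and $2^j$ *surveyors*. Each gets an independent action $a\sim p$.
2. A sentinel consists of a level-$j$ clock and an attached bettor. Both switch off when the clock rings.
3. A surveyor has a level-$j$ clock with ring time $\rho$, and a second level-$j$ tracker that switches off at $\rho$. If $j\ge1$, it also has a level-$(j-1)$ clock with ring time $\rho'$. If $j=0$, put $\rho'=0$.
4. Decide the claims in each round by one uniform variable, with a fixed disjoint interval reserved for each tracker and bettor. In unclaimed rounds, play a new sample from $p$.
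5. Stop at the first alarm or after round $L$. Call this time $\tau$. Set $Z=1$ if there was an alarm or some surveyor's clock rang.
6. Starting from $Y=0$, each surveyor adds $2^{-j}(\hat D_{\tau\wedge\rho}-\hat D_{\tau\wedge\rho'})$ to $Y(a)$, using its second tracker. Round each term to a multiple of $e^{-\ell}$. Reset $Y=0$ if some $\rho<\tau\wedge\rho'$ or if $\|Y\|_1>\Gamma$.

---

The rates $w_j$ of all trackers sum to at most $6\omega(K+1)\le\omega\ell$. The bettors reserve total length at most $1/\ell$. Step 4 is therefore possible. The protocol draws boundedly many samples from $p$, so the law of $\tau$ is polynomial in $p$.

### B.2 Privacy guarantee

Fix all coins except the Laplace noise. Every action and output is a function of earlier releases. Given the releases, changing one individual changes at most one record of one tracker, by at most $2/w_j$. That record enters at most $K$ releases. Their joint density changes by a factor of at most $e^\epsilon$.

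### B.3 Guarantees for trackers and bettors

For the analysis, draw all randomness in advance and continue every tracker through round $L$ as if it had stayed on. This does not change its behavior while it is on.

Let $\xi_I$ be a tracker's release on $I$ minus $\sum_{u\in I}d_u$. For fixed coefficients $e_I$, except with negligible probability,

$$\Big|\sum_Ie_I\xi_I\Big|\le\frac{r_j}{\ell}\|e\|_2=\frac{\ell^2}{w_j\epsilon}\|e\|_2.\tag{7}$$

For the Laplace terms this is Bernstein's inequality. For the sampling terms it is Hoeffding's inequality, since $\sum_{u\le L}(\sum_{I\ni u}e_I)^2\le KL\|e\|_2^2$ and $L\le\epsilon^{-2}$.

**Claim 12.** *Except with negligible probability, every $\zeta$ is at least $1/2$, and every tracker satisfies, for all $t_0\le t\le L$,*

$$|\hat D_t-D_t|\le r_j/2,\qquad\sum_{u=t_0}^t\beta_{t_0,u}d_u\ge\frac{(D_t-D_{t_0-1})^2}{\ell}-2r_j^2.\tag{8}$$

*Proof.* The statement about $\zeta$ is immediate, and the first inequality follows from (7). For the second, let

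$$\Sigma=\sum_{I:\,\min I\ge t_0}\Big(\sum_{u\in I,\,u\le t}d_u\Big)^2.$$

Without estimation errors, expanding the squares shows that the left side is at least $\Sigma/2-2KL\ge\Sigma/2-r_j^2$.

An error $\xi_I$ enters only if $I$ is a left child with $\min I\ge t_0$. If $I'$ is its sibling, its coefficient is $\sum_{u\in I',u\le t}d_u$ times an integer at most $K$. The coefficient vector thus has norm at most $K\sqrt\Sigma$. By (7), the left side is at least

$$\Sigma/2-r_j\sqrt\Sigma-r_j^2\ge\Sigma/4-2r_j^2.$$

At most $K$ of the sets $I\cap[1,t]$ partition $[t_0,t]$, so $\Sigma\ge(D_t-D_{t_0-1})^2/K$. Take a union bound over trackers and pairs $t_0,t$. $\square$

Pathwise statements below hold on this event. The *excess* of a tracker or bettor is its contribution to $X_t$. A level-$j$ tracker that switches off at $\rho$ has excess $w_jD_{t\wedge\rho}(a)$. Define the largest deviation and the largest fall by

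$$M_t(a)=\max_{u\le t}|D_u(a)|,\qquad\Delta_t(a)=\max_{0\le u\le u'\le t}\big(D_u(a)-D_{u'}(a)\big).$$

**Claim 13.** *Up to negligible terms, a bettor's excess is always at most $0$, and is at most $-V/\ell^4$ at its alarm. If $\Delta_t\ge V_j-2$ and the bettor has not been switched off, it raises an alarm by time $t$.*

*Proof.* By induction, $D$ is within $r_j$ of $kG$ at every phase boundary. Within a phase, $|\beta_{t_0,u}|\le2KG\le\ell G$, so no clipping occurs. If $D$ has changed by $\delta$ during the phase, (8) bounds the excess of the phase by

$$\theta_n\Big(\delta-\frac{\delta^2}{\ell^2G}+\frac{2r_j^2}{\ell G}\Big).$$

A finished phase has $\big||\delta|-G\big|\le2r_j$. Its excess is therefore at most $-\theta_nG$ if $k$ falls, and at most $(1-\kappa)\theta_nG$ if $k$ rises. An unfinished phase has excess at most $2\theta_nG$.

Put $W_n=\theta_nG/\kappa$. Then $W_{n+1}-W_n=\theta_nG$ and $W_n-W_{n-1}\ge(1-\kappa)\theta_nG$. So total excess plus $W_n$ cannot increase over a finished phase, except when $k$ rises at $n=0$. Those increases and $W_0$ are negligible, because $\theta_0\le e^{-\ell^2/4}$. The bounds on the excess follow from $W_n\ge2\theta_nG$ and $W_{\ell^4}=V/\ell^4$.

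At all times $|D-kG|\le2G$. A fall of $V_j-2\ge(\ell^4+4)G$ thus forces $n=\ell^4$. $\square$

### B.4 The stopping time: Part 1

Call $a$ *$j$-visible at time $t$* if $\Delta_u(a)\ge V_j$ and $M_u(a)\le U_j/2$ for some $u\le t$. A level-$j$ sentinel on such an action does not ring by time $u$. By Claim 13, it raises an alarm before time $t$.

Let $\Lambda_t(a)$ be the largest such $2^j$, or $0$ if there is none. Put $\nu_t=\Lambda_t(p)$, which is nondecreasing in $t$. Let $t^*$ be the last $t\le L$ with $\nu_t\le\ell$.

Let $\tau^{(c)}$ be the stopping time when sentinel $c$ is ignored. At least $2^j$ sentinels remain at each level. The probability that none has an action visible at its own level at time $t$ is at most $e^{-\nu_t}$. Writing $P$ for the probability of an alarm, we get $P\ge1-e^{-\nu_L}$ and, up to negligible errors,

$$\tau\le\tau^{(c)}\le t^*,\qquad\nu_{t^*}\le\min\{\nu_L,\ell\}\le2\ell P.\tag{9}$$

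Every action satisfies

$$\Delta_t\le\max\{V,\ 2V\Lambda_t,\ 4M_t/\ell^2\},\qquad M_t\le D_t+2\Delta_t.\tag{10}$$

For the first bound, suppose $V_j\le\Delta_t<2V_j$. Either $M_t\le U_j/2$, in which case $\Lambda_t\ge2^j$, or $V_j<2M_t/\ell^2$. The second bound follows from $-\Delta_t\le D_u\le D_t+\Delta_t$ for $u\le t$.

Average (10) over $p$ and use $D_t(p)=0$. This gives

$$M_{t^*}(p)\le\frac{2V+4V\ell}{1-8/\ell^2}\le U,\tag{11}$$

which proves Part 1.

We also need $S=\sum2^{-j}\min\{M_{t^*}(a),3U_j\}$, where the sum runs over all sentinels and surveyors. Its terms are independent and lie in $[0,3U]$. By (11), its mean is at most $\ell U$. A Chernoff bound gives $S\le\ell^2U$ except with negligible probability.

### B.5 The excess cost: Part 3

Fix $a$ and $t$. For a level-$j$ clock on $a$, put $\psi=(D_\rho-D_t+V_j)\mathbf 1\{\rho\le t\}$. We claim that $\psi$ is bounded above by a function of the threshold $v$ whose mean is at most $3U\Lambda_t(a)$, up to a negligible term.

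Write $M=M_t(a)$. If $M<U_j/2$, then $\psi=0$. If $U_j/2\le M\le U\Lambda_t$, then $\psi\le3M\le3U\Lambda_t$.

In the remaining case, (10) gives $D_t\ge M(1-8/\ell^2)$. Also $D_\rho\le v+r_j$, $r_j\le M/\ell^2$ and $V_j\le2M/\ell^2$. Put

$$M'=M(1-11/\ell^2),\qquad M''=\min\{M(1+1/\ell^2),\,2U_j\}.$$

The clock rings by time $t$ if $v\le M'$, and does not if $v>M''$. Hence $\psi\le(v-M')\mathbf 1\{v\le M''\}$.

If $M''<3U_j/2$, the event $v\le M''$ has negligible probability. Otherwise the exponential density gives

$$\mathbb E[M''-v\mid v\le M'']\ge\frac{U_j}{2\ell}\ge\frac{24U_j}{\ell^2}\ge M''-M'.$$

The bound on $\psi$ then has nonpositive mean, which proves the claim.

Every tracker is switched off by a clock of its own level. Its excess at time $t$ is

$$w_jD_t+w_j\psi-\omega V\,\mathbf 1\{\rho\le t\}.$$

For a surveyor, $\tau$ is independent of $(a,v)$, so $\mathbb ED_\tau(a)=0$. Each of its trackers thus has expected excess at most $3w_jU\nu_{t^*}-\omega V\Pr[\rho\le\tau]$, where $j$ is the tracker's level.

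For sentinel $c$, the same argument applies at time $\tau^{(c)}$. Replacing $\tau^{(c)}$ by $\tau$ changes the excess of its tracker by at most $2w_j(2U_j+r_j)\le5\omega U$. The two times differ only if $c$ is the unique first sentinel to raise an alarm.

Let $X$ be the total tracker excess at $\tau$, minus $V/\ell^4$ if there was an alarm, plus the negligible terms of Claim 13. Then $X_\tau\le X$. By (9),

$$\mathbb EX\le\Big(7\omega\ell^2U-\frac V{\ell^4}\Big)P-\omega V\Pr[\text{a surveyor's clock rings by }\tau]\le-\omega V\,\mathbb EZ\le-\frac{\mathbb EZ}\epsilon.$$

Until time $\tau$, the total tracker excess has absolute value at most $S$. Hence $X_t\le\Gamma$ and $|X|\le\Gamma$. This proves Part 3.

### B.6 The estimator: Part 2

Since all $\zeta\ge1/2$, every surveyor has $\rho'\le\rho$. The level-$0$ term of $Y$ has size at most $3U$. A term of level $j\ge1$ vanishes unless $\rho'\le\tau$. In that case $Z=1$, $M_{t^*}(a)\ge U_j/2$, and the term has size at most $6U$.

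Thus $\|Y\|_1\le3U+12S<\Gamma$, and the reset has negligible probability. Before rounding and resetting, $\|Y\|_1$ has second moment $(\ell T)^{O(1)}$. By Cauchy–Schwarz, these operations change $\mathbb EY$ negligibly.

The times $\tau\wedge\rho$ and $\tau\wedge\rho'$ are stopping times independent of the second tracker's Laplace noise. By optional stopping, we may replace $\hat D$ by $D$ when computing $\mathbb EY$. For a surveyor's clock, the joint law of its action, its ring time and $\tau$ depends only on the clock's level. The sum over levels therefore telescopes. A level-$K$ clock never rings, because $U_K>2T+r_K$. It follows that $\mathbb E[g\cdot Y]=\mathbb E\langle g,D_\tau\rangle_p$.

If $Z=0$, then $|g\cdot Y|\le3U|g(a)|$, where $a\sim p$ is the action of the level-$0$ surveyor. If $Z=1$, then $|g\cdot Y|\le\Gamma\|g\|_\infty$. This bounds the second moment of $g\cdot Y$.

Finally, let $\Theta=\mathbb E_{a\sim p}[M_\tau(a)\mathbf 1\{M_\tau(a)\ge3U\}]$, which is at most $U$. A level-$j$ surveyor's clock rings by time $\tau$ if $M_\tau(a)\ge3U_j$. The surveyors' actions are independent of $\tau$, so

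$$\mathbb EZ\ge\mathbb E\big[1-e^{-\Theta/(6U)}\big]\ge\frac{\mathbb E\Theta}{12U}.$$

Hence $\mathbb E\Theta^2\le12U^2\,\mathbb EZ$. Since $|\langle g,D_\tau\rangle_p|\le3U\|g\|_p+\|g\|_\infty\Theta$, Part 2 follows. $\square$

## C Privacy and Utility Guarantees of Algorithm 1

### C.1 Privacy guarantee

*Proof of Theorem 8.* Fix the actions and outputs of all epochs. They determine the input $p$ of each epoch, and the epoch that contains any given individual. Their probability is a product over epochs. Changing that individual changes only one factor, by at most $e^\epsilon$. $\square$

### C.2 Regret guarantee

From (5) and $Q\ge C$, we have $s\ge6$, $J_0\ge J$, $\ell\le J\le9\epsilon sQ$, and

$$s^2\ge c_1\ell'\epsilon^2\Gamma^2,\qquad s^2C^2\ge c_1\ell'\Gamma^2J/9,\qquad sC\ge c_1\ell'\Gamma.\tag{12}$$

Also, either $L\ge1/(2\epsilon^2)$ or $T/L\le2J$. Let $p^{(t)}$ be the input distribution of the epoch containing round $t$.

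**Lemma 14.** *Except with negligible probability, $\sum_t(f_t(p^{(t)})-f_t(b))\le2sQ$ on every initial segment of every block, for all $b$.*

*Proof.* Fix a block and $b$. Let $\bar f_i$ and $p_i$ be the forecast and distribution of its $i$th epoch. By convex duality,

$$H_p(u):=\min_{c\in\mathbb R}\mathbb E_{a\sim p}h(u(a)-c)=\max_{\|g\|_\infty\le1/C,\ g(p)=0}\Big(\langle g,u\rangle_p-\tfrac12\|g\|_p^2\Big).$$

If $u=(\phi-\bar f_i)/s$ with $\phi\in\mathcal F$, the minimum is attained at some $|c|\le2/s$. Then $\phi/s-c\in\mathcal F'$. Applying (4) to these functions gives, for all $\phi_1,\dots,\phi_n\in\mathcal F$,

$$L\sum_{i\le n}H_{p_i}\Big(\frac{\phi_i-\bar f_i}s\Big)\le c_0\quad\Longrightarrow\quad L\sum_{i\le n}\big(\phi_i(p_i)-\phi_i(b)\big)\le sQ.\tag{13}$$

*Step 1: linear tests.* For $\lambda\ge0$, define

$$m_i(\lambda)=\max_{\phi\in\mathcal F}\Big[\phi(p_i)-\phi(b)-\lambda H_{p_i}\Big(\frac{\phi-\bar f_i}s\Big)\Big].$$

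This is nonincreasing in $\lambda$ and at least $-2$. The minimax theorem provides $g_i$ with $\|g_i\|_\infty\le1/C$ and $g_i(p_i)=0$ such that, for all $\phi\in\mathcal F$,

$$\phi(p_i)-\phi(b)\le m_i(\lambda)+\lambda\Big(\frac{\langle g_i,\phi-\bar f_i\rangle_{p_i}}s-\frac12\|g_i\|_{p_i}^2\Big).\tag{14}$$

For fixed $b$ and $\lambda$, the test $g_i$ is determined before epoch $i$ begins.

*Step 2: the forecasts pass the tests.* Let $F_i$ be the sum of the cost functions in epoch $i$, so that $F_i/L\in\mathcal F$. Since $g_i(p_i)=0$, the quantity $\langle g_i,F_i\rangle_{p_i}$ equals $\langle g_i,D_\tau\rangle_{p_i}$ for that epoch. Write

$$\Xi_n:=\sum_{i\le n}\langle g_i,F_i-L\bar f_i\rangle_{p_i}=\sum_{i\le n}\big(\langle g_i,F_i\rangle_{p_i}-g_i\cdot Y_i\big)+\sum_{i\le n}\big(g_i\cdot Y_i-L\langle g_i,\bar f_i\rangle_{p_i}\big).$$

By Lemma 7, the first sum is a martingale when we condition on the cost sequence and the earlier outputs. By Lemma 7 and Step 3 of Algorithm 1, the second is a martingale when we condition on the earlier outputs alone. Here we truncate on negligible events and recenter, which changes the sums negligibly.

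In both martingales, the increments are $O(\Gamma/C)$. Their conditional variances are $O(\Gamma^2)(\|g_i\|_{p_i}^2+z_i/C^2)$, where $z_i$ is the corresponding conditional mean of $Z_i$. The process $\exp\sum_i(z_i/2-Z_i)$ is a supermartingale. Hence $\sum_iz_i\le2(J+\ell)\le4J$, except with probability $e^{-\ell}$.

We use Freedman's inequality in the following form. If the increments are bounded by $1/\eta$, then with probability $1-e^{-\ell'}$ every partial sum is at most $\ell'/\eta$ plus $\eta$ times its total conditional variance. Take $\eta=16\ell'/(c_0s)$, which (12) permits. We obtain

$$\frac{\Xi_n}s\le\frac{c_0}8+O\Big(\frac{\ell'\Gamma^2}{s^2}\Big)\Big(\sum_{i\le n}\|g_i\|_{p_i}^2+\frac J{C^2}\Big).$$

If $L\ge1/(2\epsilon^2)$, the coefficient of the sum is at most $L/2$ by (12). Otherwise the sum itself is at most $J_0/C^2\le2J/C^2$. Replacing the last $F_i$ by the sum over an initial part of its epoch changes $\Xi_n$ by at most $2\Gamma/C$. For large $c_1$, (12) now gives, on every initial segment of the block,

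$$\frac{\Xi_n}s-\frac L2\sum_{i\le n}\|g_i\|_{p_i}^2\le\frac{c_0}2.\tag{15}$$

A union bound gives (15) for all blocks, all $b$, and all powers of two $\lambda\in[1,8T/c_0]$.

*Step 3: choosing the multiplier.* Maximize the sum on the right of (13) subject to the constraint on its left. The point $\phi_i=\bar f_i$ is strictly feasible. By strong duality, some $\lambda^*\ge0$ satisfies

$$L\sum_{i\le n}m_i(\lambda^*)+\lambda^*c_0\le\min\{sQ,2T\}.$$

In particular $\lambda^*\le4T/c_0$. Choose $\lambda$ from the grid with $\lambda^*\le\lambda\le2\lambda^*+1$. Apply (14) to $\phi=F_i/L$ and use (15). The sum in the lemma is at most

$$L\sum_{i\le n}m_i(\lambda^*)+(2\lambda^*+1)c_0/2\le sQ+1\le2sQ.\qquad\square$$

*Proof of Theorem 9.* Fix a round, and let $z$ be the number of earlier epochs with $Z=1$. All other earlier epochs have length $L$, so there are at most $T/L+z\le2J_0+z$ earlier epochs. The number of earlier blocks is at most

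$$\frac zJ+\frac{2J_0+z}{J_0}\le2+\frac{2z}J.$$

By Lemma 14, the regret of the distributions $p^{(t)}$ up to this round is at most

$$(3+2z/J)\cdot2sQ\le6sQ+\frac z{2\epsilon}.$$

Next apply Azuma's inequality to the variables $X+Z/\epsilon$ of Lemma 7, one for each epoch. Except with negligible probability, and simultaneously for all rounds, the total excess is at most

$$-z/\epsilon+\ell\Gamma\sqrt{T/L+z}+\Gamma.$$

We have $\ell\Gamma\sqrt z\le z/(2\epsilon)+\epsilon\ell^2\Gamma^2/2$ and $T/L\le2\epsilon^2T+2J$. When the two bounds are added, the terms in $z$ cancel. What remains is at most

$$6sQ+\ell\Gamma\sqrt{2\epsilon^2T+2J}+\epsilon\ell^2\Gamma^2+\Gamma=\tilde O(sQ).$$

Passing from the conditional laws $\tilde p_t$ to the actions $a_t$ adds $O(\sqrt T)$ in expectation, by Doob's inequality. The failure events contribute negligibly, since regret is at most $2T$. $\square$

## D Proofs of the Lower Bounds

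The learner sees only one coordinate of $y_t$. We may therefore couple different cost sequences by drawing a uniform $u_t\in[0,1]$ and setting $y_t(a)=1$ exactly when $u_t\le(1+f_t(a))/2$.

### D.1 Proof of Theorem 10

**The problem.** Put

$$n=B^7,\quad m=B^5,\quad\alpha=B^{-4},\quad C=1/\epsilon=B^{20},\quad T=B^{26}/4,\quad W=B\log B.$$

By Hoeffding's inequality, there are vectors $\chi_1,\dots,\chi_n\in\{\pm1\}^m$ with two properties:

- The coordinate averages of $\chi_i$, and of $\chi_i\chi_{i'}$ for $i\ne i'$, have absolute value at most $1/(100B^2)$.
- At least $90\%$ of the sets $S\subseteq[n]$ of size $B^2$ are *flat*, meaning that $\|\sum_{i\in S}\chi_i\|_\infty\le W$.

For flat $S$ and $b\in S$, define $f_{S,b}$ on five types of action.

| Action | Cost |
|---|---|
| safe | $0$ |
| meter | $1/2$ |
| code $a\in[m]$ | $\alpha\big(1+W^{-1}\sum_{i\in S}\chi_i(a)\big)$ |
| trap $i\in[n]$ | $\frac12\mathbf 1\{i=b\}$ |
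| prize $i\in[n]$ | $\alpha(1-2\cdot\mathbf 1\{i=b\})$ |

Let $\mathcal F$ consist of all functions $c+\sum\mu_{S,b}f_{S,b}$ with values in $[-1,1]$, where $\mu\ge0$ has total mass at most $1$.

**A robust algorithm.** Let $x_t$ be the total mass used through round $t$, and let $\sigma_t(i)$ be the part of it with $i\in S$. Put $x_*=T\log^2B/B$, so that $\alpha x_*=BC\log^2B/4$.

To *probe* an action at rate $w$, play it and the safe action with probability $w$ each, and record $y/w$ or $-y/w$ respectively. The clean record is unbiased for the cost relative to the safe action. A flip changes it by $2/w$. All sampling errors below are controlled by Azuma's inequality, uniformly in time, with probability $1-1/T$. They are dominated by the corruption errors, because $B\sqrt{T\log T}=o(C)$.

Probe the meter at rate $w=\alpha x_*/T$. This estimates $x_t$ within $O(C/w)=o(x_*)$. Let $\hat x_t$ be the running maximum of the estimate, clipped to $[x_*,T]$.

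Probe a uniformly random code action at rate $x_*/(10\hat x_{t-1})\ge1/(10B)$. Multiply its records by $W\chi_i(a)/\alpha$ and sum them to obtain $\hat\sigma_t(i)$. The bias is at most $x_t/50$. The remaining error is $O(WC\hat x_t/(\alpha x_*))=o(\hat x_t)$. Thus $|\hat\sigma_t(i)-\sigma_t(i)|\le\hat x_t/40$.

Add $i$ permanently to a list when $\hat\sigma_t(i)\ge\hat x_t/4$, allowing at most $B^3$ entries. A listed index has $\sigma_T(i)\ge x_*/5$, while $\sum_i\sigma_T(i)\le B^2T$. So the limit is never reached. An unlisted index has $\sigma_t(i)\le(x_t+x_*)/2$. Its prize has therefore beaten the safe action by at most $\alpha x_*$ so far.

Probe each listed trap at rate $w$. In all remaining rounds, run exponential weights over $n+1$ strategies. One always plays safe, and strategy $i$ plays safe until $i$ is listed and prize $i$ afterwards.

Relative to the safe action, the cost of prize $i$ is $2\alpha$ times that of the meter minus $4\alpha$ times that of trap $i$. The probes thus give cost estimates of size $O(\alpha/w)=O(B)$. Exponential weights has regret $O(B\sqrt{T\log T}+BC)=O(\alpha x_*)$ on every prefix.

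It remains to charge for probing. The meter and traps cost $O(wT)=O(\alpha x_*)$. Their total rate is $O(B^3w)=O(x_*/T)$, so they also displace prizes worth $O(\alpha x_*)$. Code probes, including the prizes they displace, cost

$$O\Big(\alpha x_*\sum_t\frac{x_t-x_{t-1}}{\max\{x_*,x_{t-1}\}}\Big)=O(\alpha x_*\log B).$$

Only prizes can beat the safe action. Hence $\mathrm{Rob}(T,C)=O(BC\log^3B)$.

**The private lower bound.** Let $f_S$ agree with $f_{S,b}$, except that all traps cost $0$ and all prizes cost $\alpha$. Let $f_\emptyset$ additionally give cost $\alpha$ to every code action. Privacy applies to these inputs whether or not they belong to $\mathcal F$. Each input below is repeated for $T$ rounds.

Let $\mathcal K$ be the set of indices whose trap and prize are played at least $1/\epsilon$ times in total. Then $|\mathcal K|\le\epsilon T\le n/B$. Under $f_\emptyset$, a uniformly random $S$ of size $B^2$ satisfies

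$$\Pr\big[|S\cap\mathcal K|\ge B^2/2\big]\le2^{B^2}B^{-B^2/2}.$$

For flat $S$, the data under $f_S$ and $f_\emptyset$ differ only when $u_t\in[\frac12,\frac12+\alpha]$. With probability $1-o(1)$, there are at most $2\alpha T=B^2/(2\epsilon)$ such rounds. By (2), under $f_S$ with a random flat $S$, the same event has probability at most

$$\tfrac{10}9\,e^{B^2/2}\,2^{B^2}B^{-B^2/2}+o(1)=o(1).$$

So some flat $S$ and some $b\in S$ have $\Pr_{f_S}[b\notin\mathcal K]\ge1/3$.

On action sequences with $b\notin\mathcal K$, the feedback under $f_S$ and $f_{S,b}$ differs in fewer than $1/\epsilon$ rounds. By (2), $\Pr_{f_{S,b}}[b\notin\mathcal K]\ge1/(3e)$. On that event the regret is at least $\alpha(T-1/\epsilon)=\Omega(B^2/\epsilon)$. $\square$

### D.2 Proof of Theorem 11

Let $n=\lceil8\epsilon T\rceil$, so that $\sqrt T\le n\le T$. The actions are pairs $(i,k)\in[n]^2$. The class consists of the functions $c+\mu_i-\mu_k/\sqrt n$ with values in $[-1,1]$, where $\mu\ge0$ has total mass at most $1$.

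Without privacy, choose $i_t$ uniformly. Choose $k_t$ by exponential weights with learning rate $1/\sqrt T$ and estimated gains $\sqrt n\,y_t(a_t)\mathbf 1\{i_t=k\}$. The mean of this estimate is $\mu_{t,k}/\sqrt n$ plus a term independent of $k$. Its second moment is $1$, and its size is at most $\sqrt T$. The second-order bound for exponential weights and Freedman's inequality give expected regret $O(\sqrt T\log T)$ in the second coordinate. The first coordinate adds $O(T/n)=O(\sqrt T)$.

Now run a private algorithm on zero costs. Some index $k$ appears in the action, in either coordinate, in at most $2T/n\le1/(4\epsilon)$ rounds in expectation. With probability at least $3/4$, it appears in at most $1/\epsilon$ rounds.

By (2), this event has probability at least $3/(4e)$ when $c=0$ and $\mu$ is the point mass at $k$ in every round. On that event the regret is at least $(T-1/\epsilon)/\sqrt n=\Omega(\sqrt{T/\epsilon})$. $\square$
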